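# Regulating TNCs with Heterogeneous Passengers: Where Does the Cheap Lunch End?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Tavafoghi, Poolla and Varaiya proved that a small wage floor leads a monopoly ride-hailing platform to hire more drivers and serve more passengers, provided all passengers value time equally. We determine how far this conclusion extends. The value of time may have any distribution, independent of a log-concave reservation cost, and driver supply has constant elasticity $\eta$. Let $u$ be the vehicle occupancy before regulation. A floor that multiplies the fleet by $\nu>1$ is guaranteed not to reduce ridership, for every convex pickup time function, if and only if
$$\nu-1\ \ge\ u\,(1+1/\eta)\,(1-\nu^{-1/\eta}).$$
Thus the risk lies in modest expansions, while large ones are safe. All expansions are safe exactly when $u\le\eta^2/(1+\eta)$, which covers every occupancy exactly when $\eta$ is at least the golden ratio. A second threshold, $u=\eta$, governs marginal floors and congestion taxes. Above it, even under the square root law for pickup times, a marginal floor can reduce ridership or lengthen pickups. An arbitrarily small per-trip tax can also *increase* the fleet, and we find the sharp bound on that increase.

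## 1. Introduction

In 2018 New York City adopted a pay standard for the drivers of transportation network companies (TNCs), worth about \$27.86 per hour before expenses. It also froze the number of TNC vehicles, and a surcharge of \$2.75 per trip in central Manhattan followed. The companies warned that passengers would bear the cost of higher driver pay.

Li, Tavafoghi, Poolla and Varaiya [1] gave an influential answer. A platform with labor market power hires too few drivers. A wage floor makes it hire more, and the larger fleet attracts more passengers. Their Cheap-Lunch Theorem establishes this for any distribution of reservation costs and any convex pickup time function. Their simulations add that the floor speeds up pickups and that the surcharge shrinks the fleet.

The theorem has two restrictions. It concerns only a derivative at the market wage, whereas New York's floor is 23% above that wage. It also gives all passengers one value of time, although [1] quotes estimates from \$20 to \$100 per hour.

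This paper removes both restrictions and finds where the conclusions fail. We assume driver supply of constant elasticity $\eta$. Passengers either share one value of time, as in [1], or have arbitrary values of time that are independent of log-concave reservation costs. The latter case includes uniform, exponential and mixed logit demand. The answers depend on $\eta$ and the unregulated occupancy $u$.

- **Floors of any size.** We find exactly which fleet expansions guarantee that ridership does not fall (Theorem 1). For every other expansion we construct a market in which ridership and passenger surplus both fall. With uniformly distributed reservation wages, the guarantee holds exactly when the fleet grows by a factor of at least $2u$.
- **Marginal floors.** In a smooth market with a unique optimum and $u<\eta$, a small enough floor gives more rides and faster pickups. For any $u>\eta$, either effect can be reversed (Theorem 2). Slower pickups occur even within the original model of [1].
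- **Congestion surcharges.** If the unregulated optimum is unique, a surcharge cannot enlarge the fleet when $u\le\eta$. When $u>\eta$ it can, and we give the sharp bound (Theorem 3). At $u=0.6$ and $\eta=0.5$, the possible increase is about 38%.

We also show that the uniform specification simulated in [1] withstands any independent heterogeneity, and that independence cannot be dropped.

**Related Work:** The closest results are Theorem 1 of [1] and the follow-up study [2], which adds traffic congestion and combines a floor with congestion charges. Both express demand through one generalized cost. Parrott and Reich [3] simulate the New York standard, and Benjaafar et al. [4] analyze labor welfare and wage floors on service platforms. Asadpour et al. [5] show that utilization-based pay rules can destabilize a market with free driver entry. Ke et al. [6] compare regulations under heterogeneous demand and supply.

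It is known that heterogeneity can matter. Spence [7] showed that a monopolist chooses quality for its marginal customer, and Weyl [8] extended this to platforms. Kind et al. [9] showed that an ad valorem tax can raise output in a two-sided market. Our revealed-preference arguments follow the tradition of monotone comparative statics [10], and Lemma 1 is a case of a result of Lewis and Thompson [11]. To our knowledge, the thresholds, the sharp bounds and the matching constructions are new.

## 2. Market Equilibrium Model

We use the model of [1], with time measured in trip durations. The ride rate $\lambda$ then equals the number of busy vehicles. A fleet of size $N$ has $I=N-\lambda$ idle vehicles, and the pickup time is $t_w(I)$. The *square root law* is the case $t_w(I)=M/\sqrt I$.

### 2.1 Passenger and Driver Incentives

**Passenger Incentives:** Potential passengers arrive at rate $\lambda_0$. Each has a reservation cost $v$ with distribution $F_p$ and a value of waiting time $\alpha>0$ with distribution $G$. She rides at fare $p$ and pickup time $t$ if $p+\alpha t\le v$. Demand and the market-clearing fare are
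$$D(p,t)=\lambda_0\Pr(v-\alpha t\ge p),\qquad P(\lambda,t)=\max\{p: D(p,t)\ge\lambda\}.$$

**Assumption 1.** *The function $t_w$ is positive, strictly decreasing, convex and twice differentiable. The reservation cost has finite mean and is independent of $\alpha$. Either $\alpha$ is constant, or $F_p$ has a log-concave density.*

**Driver Incentives:** Recruiting $N$ drivers requires a wage $S(N)$, so the wage bill is $g(N)=NS(N)$.

**Assumption 2.** *The wage $S(N)$ is proportional to $N^{1/\eta}$ for some $\eta>0$.*

The uniform reservation wages simulated in [1] correspond to $\eta=1$. Revenue is bounded, so truncating the driver pool at a sufficiently large size changes nothing. Both assumptions hold throughout, except in Section 5.2.

The following is the only property of demand that Theorems 1(a), 2(a) and 3(a) use. It is proved in Appendix A.

**Lemma 1.** *If $\lambda_1<\lambda_2$, $t_1>t_2$ and the fares below are finite, then*
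$$P(\lambda_1,t_2)-P(\lambda_1,t_1)\ \le\ P(\lambda_2,t_2)-P(\lambda_2,t_1).$$

### 2.2 Platform Decisions

Without regulation, the platform solves
$$\max_{0<\lambda\le\lambda_0,\ I\ge0}\ \ \lambda P(\lambda,t_w(I))-g(\lambda+I). \tag{1}$$
A *solution* is a global maximizer. We consider solutions with positive profit and $I>0$. A solution of (1) has ridership $\tilde\lambda$, fleet $\tilde N$, wage $\tilde w$ and occupancy $u=\tilde\lambda/\tilde N$.

Under a wage floor $w$ the platform may turn drivers away, so $g(N)$ is replaced by $\max\{g(N),wN\}$, as in [1]. A cap restricts $N$. A surcharge $\tau>0$ subtracts $\tau\lambda$ from the objective.

Passenger surplus is $\lambda_0\mathbb E(v-\alpha t-p)_+$. When all willing drivers are hired, total surplus is passenger surplus plus fare revenue minus $\int_0^N S$.

## 3. TNC decisions with wage floor

### 3.1 The Limit of the Cheap-Lunch Theorem

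**Example:** The Manhattan calibration of [1] has $u=0.6$, $\eta=1$ and a market wage of \$22.60 per hour. In that calibration, New York's floor multiplies the fleet by $1.233$ and raises ridership by 24.6%. A regulator can observe the growth of the fleet, but hardly knows $F_p$, $G$ or $t_w$. The next theorem says when fleet growth alone rules out a loss of ridership.

For $\nu>1$, consider the condition
$$\nu-1\ \ge\ u\Big(1+\frac1\eta\Big)\big(1-\nu^{-1/\eta}\big). \tag{2}$$

**Theorem 1.** *Fix $u\in(0,1)$, $\eta>0$ and $\nu>1$.*

*(a) Suppose (2) holds. In any market with occupancy $u$ and supply elasticity $\eta$, any solution under a wage floor that has fleet $\nu\tilde N$ has ridership at least $\tilde\lambda$. Ridership is strictly greater if (2) is strict and $P$ is differentiable in $\lambda$ at both solutions.*

*(b) Suppose (2) fails. There is a market with exponential reservation costs, gamma-distributed values of time and a smooth convex $t_w$ that has the following properties. Problem (1) has a unique solution, with occupancy $u$. Under the floor $w=\nu^{1/\eta}\tilde w$, every solution has fleet $\nu\tilde N$, lower ridership and lower passenger surplus. If $\nu$ is close enough to 1, the market can be chosen so that total surplus is lower too.*

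**Corollary 1.** *Condition (2) holds for all $\nu>1$ if and only if $u\le\eta^2/(1+\eta)$. Otherwise it holds exactly when $\nu\ge\nu^*$, for some $\nu^*>1$. In particular:*

1. *It holds for all $u$ and $\nu$ if and only if $\eta\ge(1+\sqrt5)/2$.*
2. *For $\eta=1$ it reads $\nu\ge2u$. In this case, a floor that enlarges the fleet reduces ridership by at most $(u-\frac12)^2\tilde N$, which is less than a quarter of $\tilde\lambda$ when $u>\frac12$.*

Both proofs are in Appendix B.

**Discussion:** Let $w'=S(\nu\tilde N)$. Condition (2) can be rewritten as
$$\frac{w'(\nu-1)\tilde N}{\tilde\lambda}\ \ge\ \Big(1+\frac1\eta\Big)(w'-\tilde w).$$
The left side is the pay of the added drivers, spread over the original rides. At unchanged ridership the fare must rise by at least this much, or the platform would not have hired them. The right side is the rise in the marginal cost of labor, and so bounds the rise in the cost of one more ride. The theorem says that this comparison is exact.

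With a single value of time, convexity of $t_w$ makes each idle vehicle worth less than the previous one, and ridership cannot fall as the fleet grows. With several values of time, shorter waits bring in impatient passengers. An idle vehicle can then become *more* valuable, and the platform may prefer to keep its new drivers idle and charge for speed.

For Manhattan, (2) requires fleet growth of 20%. If the platform hires all willing drivers, this corresponds to a floor of \$27.12. New York's floor narrowly passes. Every floor strictly between \$22.60 and \$27.12 reduces ridership in some market with the same $u$ and $\eta$. By Corollary 1, that loss is below 1.7%.

### 3.2 Marginal Floors

Theorem 1(b) chooses the market after the floor. If the market is fixed first and the floor tends to $\tilde w$, as in [1], the threshold is different.

**Theorem 2.**

*(a) Let $u<\eta$. Suppose (1) has a unique solution, near which $P(\lambda,t_w(I))$ is twice continuously differentiable. Then every floor slightly above $\tilde w$ strictly raises the fleet and ridership, and strictly shortens pickups.*

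*(b) Let $\eta<u<1$ and $\varepsilon>0$. There are markets of each of the following two kinds, obeying the square root law and having a unique solution of (1) with occupancy $u$.*

- *(i) Reservation costs are exponential, and there are two values of time with ratio below $1+\varepsilon$. The elasticity of ridership with respect to the floor, at $\tilde w$, is negative and within $\varepsilon$ of $\eta/u-1$. A slightly binding cap raises ridership, and a small surcharge raises the fleet.*
- *(ii) There is a single value of time, and every floor slightly above $\tilde w$ lengthens pickups.*

The proof is in Appendix C. The market in (ii) lies within the model of [1]. It agrees with the theorem proved there, but it shows that the accompanying claim of faster rides needs a further hypothesis. Part (a) supplies one.

The two theorems give three regimes for floors that enlarge the fleet.

| Occupancy | Effect on ridership |
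|---|---|
| $u\le\eta^2/(1+\eta)$ | It never falls. |
| $\eta^2/(1+\eta)<u<\eta$ | It rises at first under the conditions of Theorem 2(a), but any expansion below $\nu^*$ lowers it in some market. |
| $u>\eta$ | It can fall from the start, even with almost identical values of time. |

## 4. TNC decisions with congestion surcharge

A surcharge is meant to remove vehicles from the road. It cannot increase the number of busy vehicles, but the platform may respond by adding idle ones. For $u>\eta$, let $\Phi$ be the unique root greater than 1 of
$$u\Big(1+\frac1\eta\Big)\big(\Phi^{1/\eta}-1\big)=\Phi^{1+1/\eta}-1. \tag{3}$$

**Theorem 3.**

*(a) Suppose (1) has a unique solution. Under any surcharge, the fleet is at most $\tilde N$ if $u\le\eta$, and less than $\Phi\tilde N$ if $u>\eta$.*

*(b) Let $\eta<u<1$ and $\varepsilon>0$. There is a market with the square root law, exponential reservation costs, two values of time and a unique solution of (1) with occupancy $u$, in which some surcharge $\tau<\varepsilon\tilde w$ raises the fleet above $(\Phi-\varepsilon)\tilde N$.*

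The proof is in Appendix D. At $u=0.6$, we have $\Phi\approx1.38$ for $\eta=0.5$ and $\Phi\approx2.97$ for $\eta=0.25$. Driver wages rise with the fleet, so the tax has the unexpected sign on both.

## 5. Extensions

### 5.1 Uniform Reservation Costs

The simulations in [1] combine uniform reservation costs with the square root law. This specification is more robust than the general one.

**Proposition 1.** *Let $F_p$ be uniform on $[0,V]$, let the square root law hold, and let $G$ be arbitrary. If*
$$3u-2\ \le\ \frac{2\eta(1+2\eta)}{1+\eta},$$
*then every floor that enlarges the fleet strictly raises ridership. The condition holds whenever $u\le2/3$ or $\eta\ge(\sqrt{17}-1)/8\approx0.39$.*

The proof is in Appendix E. Adding independent heterogeneity to the simulated specification of [1] therefore cannot reveal the reversal in Theorem 1.

### 5.2 Correlated Types

Independence cannot be dropped. Take Manhattan's 16.3-minute trips, pickup time $226/\sqrt I$ minutes and uniform driver supply, with two groups of passengers:

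- 162 per minute value time at \$5 per minute and have reservation cost \$42.40;
- 25 per minute value time at about \$3.29 per minute and have reservation cost about \$33.44.

Both values of time lie in the range quoted in [1]. The unregulated solution reproduces the data used there: 5,089 vehicles, 187 rides per minute, a \$17 fare and a \$22.60 wage.

Under New York's floor the fleet grows by 18%, but the platform abandons the second group and raises the fare to \$22.98. Ridership falls by 13%, against the bound of 1.7% under independence, and no passenger gains. Appendix F verifies this example.

## 6. Conclusion

With constant-elasticity supply and values of time independent of log-concave reservation costs, the cheap lunch has an exact boundary. Every floor that enlarges the fleet is guaranteed to preserve ridership precisely when $u\le\eta^2/(1+\eta)$. Beyond that occupancy, only sufficiently large expansions carry the guarantee. Once occupancy exceeds the supply elasticity, marginal floors and congestion surcharges can also have perverse effects.

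These are worst-case results, not forecasts. Theorem 1(b) uses very skewed values of time and a specially chosen pickup function. The two-class examples of Theorems 2 and 3 use highly price-elastic demand. Our guarantees concern ridership and fleet size rather than passenger surplus. We do not claim that the loss bound in Corollary 1 or the condition in Proposition 1 is sharp. We have also not determined how much (2) can be relaxed under the square root law for general log-concave costs.

## Appendix

Choose units with $\tilde N=\tilde w=1$, so that the unregulated solution is $(u,1-u)$. Write
$$a=1/\eta,\qquad g(n)=n^{1+a},\qquad h(n)=\max\{g(n),wn\},\qquad Q(y,J)=P(y,t_w(J)).$$
Here $y$, $J$ and $n=y+J$ are generic numbers of busy, idle and total vehicles. We also use
$$K(y)=y\ln(y/u)-y+u,$$
which is nonnegative and vanishes only at $y=u$.

Explicit fare formulas below are valid when they are nonnegative. When such a formula is negative, the true fare is negative or the point is infeasible, so the point plays no role in profit maximization.

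### A: Proof of Lemma 1

If $\alpha$ is constant, the two sides are equal. Suppose next that $F_p$ has an everywhere positive log-concave density $f$. Put $p_i=P(\lambda_i,t_1)$, so that $p_2<p_1$, and put $\delta=P(\lambda_1,t_2)-p_1$. Then
$$\Delta(p):=D(p+\delta,t_2)-D(p,t_1)=\lambda_0\int f(p+z)\chi(z)\,dz,\qquad \chi(z)=G\Big(\frac{z-\delta}{t_2}\Big)-G\Big(\frac z{t_1}\Big).$$
Since $t_2<t_1$, there is a $z_0$ with $\chi\le0$ to its left and $\chi\ge0$ to its right. Log-concavity gives, for all $z$,
$$f(p_2+z)f(p_1+z_0)\chi(z)\ \ge\ f(p_1+z)f(p_2+z_0)\chi(z).$$
Integrating and using $\Delta(p_1)=0$ gives $\Delta(p_2)\ge0$. Hence $P(\lambda_2,t_2)\ge p_2+\delta$, as required.

For a general log-concave density, add to $v$ an independent Gaussian whose variance tends to zero. This preserves log-concavity. The fares converge at all but countably many $\lambda$, and left-continuity of $P$ in $\lambda$ covers the remaining values. ∎

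### B: Proofs of Theorem 1 and Corollary 1

**Part (a).** Let $I=1-u$, and let $(\lambda',I')$ be the regulated solution. Let $R$ and $R'$ be the revenues before and after regulation. Comparing the two solutions in each problem gives
$$h(\nu)-h(1)\le R'-R\le g(\nu)-g(1).$$
Since $h(n)/n=\max\{n^a,w\}$ is nondecreasing, the left side is at least $(\nu-1)\max\{\nu^a,w\}$. The right side is less than $(\nu-1)g'(\nu)$, so $w<g'(\nu)$. Consequently,
$$R'-R\ge\nu^a(\nu-1),\qquad h(\nu+d)-h(\nu)\le g(\nu+d)-g(\nu)\quad(d\ge0). \tag{4}$$

Suppose $d=u-\lambda'>0$, so that $I'>I$. Put $\Delta_-=g(1)-g(1-d)$ and $\Delta_+=g(\nu+d)-g(\nu)$. The unregulated platform could have chosen $(\lambda',I)$, and the regulated platform could have chosen $(u,I')$. Therefore
$$\lambda'Q(\lambda',I)\le R-\Delta_-,\qquad uQ(u,I')\le R'+\Delta_+.$$
Lemma 1 says that $Q(\lambda',I)+Q(u,I')\ge R'/\lambda'+R/u$. Substituting and multiplying by $u\lambda'$ gives
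$$(u-d)\Delta_+-u\Delta_-\ \ge\ d(R'-R)\ \ge\ d\,\nu^a(\nu-1). \tag{5}$$

We show that (5) contradicts (2). The bound $\nu^a\ge1+a(\nu-1)/\nu$ gives
$$1-\nu^{-a}\ge\frac{a(\nu-1)}{\nu+a(\nu-1)}.$$
Thus (2) implies $ua(1+a)\le\nu+a(\nu-1)$, and hence $ua<\nu$. For $0<z<d$ it follows that
$$(1+z/\nu)^a\le e^{z/u}\le\frac u{u-z}.$$
Writing $s=d-z$, we obtain
$$(u-d)(\nu+z)^a\le u\nu^a\Big(1-\frac s{u-z}\Big)<u\nu^a-\nu^as.$$
Also,
$$u\big(1-(1-s)^a\big)\le u\max\{1,a\}\,s\le\nu^as.$$
The last step uses $u<1$ if $a\le1$, and $ua<\nu\le\nu^a$ if $a\ge1$. Adding the two bounds gives
$$(u-d)(\nu+z)^a-u(1-d+z)^a<u(\nu^a-1).$$
Multiply by $1+a$ and integrate over $z\in(0,d)$. The left side of (5) is then less than $d\,u(1+a)(\nu^a-1)$. By (2), this is at most $d\,\nu^a(\nu-1)$, a contradiction.

For the strict statement, suppose $\lambda'=u$. Optimality in $y$ and (4) give
$$Q(u,I)+uQ_y(u,I)=g'(1),\qquad Q(u,I')+uQ_y(u,I')\le g'(\nu).$$
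By Lemma 1, $Q_y(u,I')\ge Q_y(u,I)$. Hence $R'-R\le u(g'(\nu)-g'(1))$. Together with (4), this contradicts strict inequality in (2).

**Part (b).** Set $w=\nu^a$. Failure of (2) means $w(\nu-1)<u(g'(\nu)-g'(1))$. Choose $m\in(w,g'(\nu))$ and $\delta\in(0,w-1)$ such that
$$L:=w(\nu-1)+\delta<u\,(m-g'(1)). \tag{6}$$

*Step 1: the value of idle vehicles.* Define
$$O(n)=\min\{g(n),\ h(n)-(w-1-\delta)\}.$$
This function is continuous and strictly increasing. Near $n=1$ the first term is strictly smaller, and near $n=\nu$ the second is. We have $O(\nu)=1+L$, and the one-sided slopes at $\nu$ are $w<m$ and $g'(\nu)>m$.

Choose a smooth bounded function $\rho$ on $[u,\infty)$, with $\rho'>0$ and concave for large $n$, such that:

- $\rho(n)=g(n)-(n-1)^2$ near $1$;
- $\rho(n)=1+L+m(n-\nu)$ near $\nu$;
- $\rho(n)<O(n)$ for $n\notin\{1,\nu\}$.

To obtain it, take the two short prescribed pieces, then join and extend them by increasing arcs below $O$. This is possible because $O$ is continuous and strictly increasing. Now $\rho-g$ has its unique maximum at $1$, and $\rho-h$ has its unique maximum at $\nu$.

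*Step 2: the market.* Put
$$H(J)=g'(1)+\frac{\rho(u+J)-1}{u},\qquad H_\infty=\sup H,\qquad t_w(J)=e^{(H_\infty-H(J))/\kappa}-1.$$
The function $t_w$ is positive and strictly decreasing. It is convex if $\kappa H''\le(H')^2$. This holds for small $\kappa>0$, because $H'>0$ and $H''\le0$ outside a compact set. Fix such a $\kappa$.

Let $v$ be exponential with mean $\sigma$. Let $\alpha$ be gamma with shape $\kappa/\sigma$ and scale $\sigma$, and let $\lambda_0=ue^{1+H_\infty/\sigma}$. Since $\mathbb Ee^{-\alpha t/\sigma}=(1+t)^{-\kappa/\sigma}$, we get $Q(y,J)=\sigma+H(J)-\sigma\ln(y/u)$. Revenue is therefore
$$\sigma u-\sigma K(y)+yH(J). \tag{7}$$

*Step 3: the two solutions.* Let $\sigma\to\infty$. Since $H$ is bounded and the wage bill is superlinear, maximizers remain in a compact set. The penalty $\sigma K$ forces $y\to u$. By Step 1, the maximizers tend to $(u,1-u)$ without the floor and to $(u,\nu-u)$ with it.

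The point $(u,1-u)$ is a critical point of unregulated profit for every $\sigma$. There the second derivative in $J$ is $-2$, the mixed derivative does not depend on $\sigma$, and the second derivative in $y$ tends to $-\infty$. For large $\sigma$, profit is thus strictly concave on a fixed neighborhood, and this point is the unique solution. Its profit is positive for large $\sigma$.

Near $(u,\nu-u)$, the marginal revenue $yH'(J)$ lies strictly between $w$ and $g'(y+J)$. Every regulated solution $(\lambda',I')$ therefore has fleet exactly $\nu$. Its first-order condition at fixed fleet is
$$\sigma\ln(\lambda'/u)=H(I')-\lambda'H'(I')\ \longrightarrow\ g'(1)+L/u-m.$$
The limit is negative by (6). Hence $\lambda'<u$ for large $\sigma$, and regulated profit is also positive.

*Step 4: surplus.* Passenger surplus equals $\sigma$ times ridership, so it falls. Its change tends to $L-u(m-g'(1))$. Since $\lambda'-u=O(1/\sigma)$, the change in revenue (7) tends to $L$. Letting $m\uparrow g'(\nu)$ and $\delta\downarrow0$, the change in total surplus approaches
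$$2\nu^a(\nu-1)-u(1+a)(\nu^a-1)-\int_1^\nu n^a\,dn=(\nu-1)\big(1-ua(1+a)\big)+O\big((\nu-1)^2\big).$$
Failure of (2) implies $ua(1+a)>1$, as shown next. So this quantity is negative for $\nu$ near 1. ∎

**Corollary 1.** The function $\nu-1-u(1+a)(1-\nu^{-a})$ is strictly convex and tends to infinity. At $\nu=1$ it has value $0$ and slope $1-ua(1+a)$. This proves the first assertions, since $1/(a(1+a))=\eta^2/(1+\eta)$. The latter is at least 1 exactly when $\eta\ge(1+\sqrt5)/2$.

For $a=1$, condition (2) simplifies to $\nu\ge2u$. Inequality (5), which was derived without (2), becomes $I'^2\le I^2+\nu-1$. Any positive loss $d=I'-\nu+u$ therefore satisfies
$$d\le I'-I'^2+I^2-I\le\big(\tfrac12-I\big)^2=\big(u-\tfrac12\big)^2.\qquad∎$$

### C: Proof of Theorem 2

Let $\Pi(y,J)=yQ(y,J)-g(y+J)$, and write its Hessian at the solution as $-\begin{pmatrix}A&B\\B&C\end{pmatrix}$.

The function $\Pi$ is upper semicontinuous, and its positive superlevel sets are compact because $v$ has finite mean. By uniqueness, solutions under a small floor, cap or surcharge are close to $(u,1-u)$.

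Under a floor or a cap, solutions satisfy $\Pi_y=\Pi_J$. If $A+C-2B>0$, this equation defines a local curve, parametrized by the fleet $n$, with
$$\frac{dy}{dn}=\frac{C-B}{A+C-2B},\qquad\frac{dJ}{dn}=\frac{A-B}{A+C-2B}\qquad\text{at }n=1. \tag{8}$$
Under a floor $w$ slightly above 1, the fleet is at least $w^\eta$. Otherwise another idle vehicle would cost $w$ and earn approximately $g'(1)=1+a>w$. If the Hessian is negative definite, the fleet is exactly $w^\eta$, and under a slightly binding cap it equals the cap.

**Part (a).** Optimality gives $A,C\ge0$ and $uQ_J=g'(1)$. Lemma 1 gives $Q_{yJ}\ge0$. Hence
$$B=g''(1)-Q_J-uQ_{yJ}\le(1+a)(a-1/u)<0.$$
Both derivatives in (8) are positive, which proves (a).

For part (b), take $t_w(J)=J^{-1/2}$ and $t_0=(1-u)^{-1/2}$. Put $\gamma=g''(1)$ and $B_0=\gamma-g'(1)/u$. Since $ua>1$, we have $0<B_0<\gamma$. We need the fare that holds profit at a given level.

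**Lemma 2.** *Suppose $\pi:=u(1+a)-1>0$, and define*
$$U(t)=\min_{y>0}\frac{\pi+g(y+t^{-2})}{y}.$$
*Then $U$ is smooth and positive, $U'<0<U''$, and $U(0+)=\infty$. The minimizer is unique. It traces the curve*
$$y(n)=\frac{\pi+g(n)}{g'(n)},\qquad J(n)=n-y(n),$$
*on which $U=g'(n)$ and $dU/dJ=g'(n)/y(n)$. This curve passes through $(u,1-u)$ at $n=1$.*

*Proof.* The first-order condition is $yg'(y+J)-g(y+J)=\pi$. Its left side increases strictly in $y$, from a negative value to infinity. This gives the unique minimizer and the stated curve.

Put $\omega=y(n)/n$, so that $1/(1+a)<\omega<1$. Then $y'=1-a\omega$ and $J'=a\omega>0$, which gives $dU/dJ=g'/y$. Thus $-U'(t)=2J^{3/2}g'(n)/y$. The elasticity of this expression with respect to $n$ is
$$2a-\frac1\omega+\frac{3a\omega}{2(1-\omega)}>2a-(1+a)+\frac32>0.$$
Since $t$ decreases with $n$, we have $U''>0$. Finally, $U=g'(n)\to\infty$ as $t\to0$. ∎

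Let $v$ be exponential with mean $\sigma$. Given two decreasing affine functions $\ell$ and $\ell^*$, let the first passenger class have value of time $-\ell'$ and arrival rate $ue^{1+\ell(0)/\sigma}$. Define the second class from $\ell^*$ in the same way. Then profit is
$$\sigma u-\sigma K(y)+yH(t_w(J))-g(y+J),\qquad H=\sigma\ln\big(e^{\ell/\sigma}+e^{\ell^*/\sigma}\big). \tag{9}$$
If $H\le U$ with equality exactly at $t_0$, Lemma 2 shows that $(u,1-u)$ is the unique solution. Its profit is $\sigma u+\pi>0$.

**Part (b)(i).** Let $\ell_0$ be the tangent to $U$ at $t_0$, and fix $0<c<U''(t_0)$. Use the two functions $\ell_0(t)\pm\sqrt{c\sigma}\,(t-t_0)-\sigma\ln2$. For small $\sigma$ both are decreasing, and the ratio of their slopes tends to 1. We have
$$H(t)-\ell_0(t)=\sigma\ln\cosh\big(\sqrt{c/\sigma}\,(t-t_0)\big)\le\min\Big\{\frac c2(t-t_0)^2,\ \sqrt{c\sigma}\,|t-t_0|\Big\}.$$
In a fixed neighborhood of $t_0$, the first bound is less than $U-\ell_0$ for $t\ne t_0$. Outside it, strict convexity makes $U-\ell_0$ at least a positive multiple of $|t-t_0|$, so the second bound suffices for small $\sigma$. Thus $(u,1-u)$ is the unique solution.

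Here $A=\gamma+\sigma/u$ and $B=B_0$. The entry $C$ is a strictly decreasing affine function of $c=H''(t_0)$, independent of $\sigma$. The function $yU(t_w(J))-g(y+J)$ is maximal along a whole curve, so its Hessian is singular. This means that $C=B_0^2/\gamma$ at $c=U''(t_0)$. For smaller $c$, our Hessian is therefore negative definite.

Letting $\sigma\downarrow0$ and then $c\uparrow U''(t_0)$ in (8) gives
$$\frac{dy}{dn}\ \longrightarrow\ -\frac{B_0}{\gamma-B_0}=1-ua<0.$$
The elasticity of ridership with respect to the floor is $(\eta/u)\,dy/dn$, which tends to $\eta/u-1$. The same negative derivative shows that a slightly binding cap raises ridership. Under a surcharge, the implicit function theorem gives $dn/d\tau=(B-C)/(AC-B^2)$. This is positive because $C<B$.

**Part (b)(ii).** Choose the common $\alpha$ so that $u\alpha|t_w'(1-u)|=g'(1)$. Define
$$\Omega(y)=\min_{J>0}\{y\alpha t_w(J)+g(y+J)\}.$$
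The minimand is strictly convex in $J$. Hence $\Omega$ is smooth, and the minimizer at $y=u$ is $1-u$. With $C=\gamma+u\alpha t_w''(1-u)>B_0$, we have $\Omega''(u)=\gamma-B_0^2/C$.

At the minimizer, $y\Omega'(y)-\Omega(y)\le yg'(y+J)$, which is bounded for $0<y\le1$. So for a large constant $\pi_1$, the function $\bar r(y)=(\pi_1+\Omega(y))/y$ has negative derivative on $(0,1]$.

Choose $\xi>0$ with $B_0^2/C+2\xi<B_0$. On a short interval $[u-\delta,u+\delta]$, set $r(y)=\bar r(y)-\xi(y-u)^2/y$. Extend $r$ smoothly to $[0,u+\delta]$, with negative derivative, so that $r<\bar r$ except at $u$.

Let $\lambda_0=u+\delta$, and let the reservation cost be $r(Y)$ with $Y$ uniform on $[0,\lambda_0]$. Then $P(y,t)=r(y)-\alpha t$. Profit is at most $\pi_1$, with equality only at $(u,1-u)$.

The Hessian has $B=B_0$ and $A=B_0^2/C+2\xi<B$, and it is negative definite. By (8), $dJ/dn<0$. A small floor therefore reduces the number of idle vehicles and lengthens pickups. ∎

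### D: Proof of Theorem 3

Put
$$\psi(z)=u(1+a)(z^a-1)-(z^{1+a}-1).$$
Then $\psi(1)=0$ and $\psi'(z)=(1+a)z^{a-1}(ua-z)$. If $u\le\eta$, then $\psi<0$ on $(1,\infty)$. If $u>\eta$, then $\psi$ has a unique root $\Phi>1$, and for $z>1$ it is positive exactly when $z<\Phi$.

**Part (a).** Let $I=1-u$, and let $(\lambda',I')$ be a solution under the surcharge. Comparing the two solutions in each problem gives $\lambda'\le u$. If $\lambda'=u$, uniqueness gives $I'=I$. If $I'\le I$, the fleet has not grown. So assume $\lambda'<u$ and $I'>I$.

Define $\Gamma(y)=[g(y+I')-g(y+I)]/y$. Optimality of the two solutions and Lemma 1 give
$$\Gamma(\lambda')\le Q(\lambda',I')-Q(\lambda',I)\le Q(u,I')-Q(u,I)\le\Gamma(u).$$
Hence $\Gamma'(y)\ge0$ for some $y\in(\lambda',u)$. With $z=(y+I')/(y+I)>1$, this reads
$$\frac y{y+I}(1+a)(z^a-1)\ge z^{1+a}-1.$$
Since $y/(y+I)<u$, we obtain $\psi(z)>0$. This is impossible if $u\le\eta$. Otherwise $z<\Phi$, and $\lambda'+I'<z(y+I)<\Phi$.

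**Part (b).** Use Lemma 2, and choose $n_1$ with $\max\{1,\Phi-\varepsilon\}<n_1<\Phi$. The inequality $\psi(n_1)>0$ is equivalent to $y_1:=y(n_1)<u$. Fix $\theta>0$ with $(1+\theta)y_1<u$.

Let $\ell_0$ and $\ell_1$ be the tangents to $U$ at $t_0$ and at $J(n_1)^{-1/2}$. Put $\Pi_j=y\ell_j(t_w(J))-g(y+J)$. Each $\Pi_j$ has maximum $\pi$, attained only at the corresponding point of the curve in Lemma 2.

First consider the limiting fare $H_0=\max\{\ell_0,\ell_1-\theta\tau\}$. Under the surcharge $\tau$, profit is
$$\max\{\Pi_0-\tau y,\ \Pi_1-(1+\theta)\tau y\}.$$
As $\tau\to0$, the first expression has maximum $\pi-\tau u+o(\tau)$. The second has maximum at least $\pi-(1+\theta)\tau y_1$, which is larger, and its maximizers tend to $(y_1,J(n_1))$. Fix $\tau<\varepsilon$ so small that maximal profit is positive and every maximizer has fleet above $\max\{1,\Phi-\varepsilon\}$.

Now use (9) with $\ell^*=\ell_1-\theta\tau$. Choose the affine function $\ell$ so that $H$ has the value and slope of $U$ at $t_0$. Since $\ell^*(t_0)<\ell_0(t_0)$, this is possible for small $\sigma$, and the coefficients of $\ell-\ell_0$ are exponentially small in $1/\sigma$.

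As $\sigma\to0$, we have $H''\to0$ uniformly near $t_0$, and $H\to H_0$ locally uniformly. Moreover, $H_0<U$ except at $t_0$. For large $t$ we have $H<0<U$, and as $t\to0$ the function $H$ stays bounded while $U\to\infty$. Hence, for small $\sigma$, $H\le U$ with equality only at $t_0$. The unregulated solution is therefore uniquely $(u,1-u)$.

Under the surcharge, the maximizers remain in a compact set on which (9) converges uniformly to the limiting profit. For small $\sigma$, their fleets also exceed $\max\{1,\Phi-\varepsilon\}$. ∎

### E: Proof of Proposition 1

For $p\ge0$, we have $D(p,t)=(\lambda_0/V)\,\mathbb E(V-p-\alpha t)_+$. At any solution, restrict this expectation to the values of $\alpha$ for which the integrand is positive. This gives constants $b,\bar\alpha>0$ with
$$P(y,t)\ge V-by-\bar\alpha t$$
whenever the right side is nonnegative, and with equality at the solution.

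The solution therefore also maximizes the profit computed from this affine fare. Put $k=y/(2J)$ and $m=k\bar\alpha t$, the marginal revenue of an idle vehicle. The first-order condition at fixed fleet is
$$2p-V=\bar\alpha t(k-1)=m(3-2n/y). \tag{10}$$
Use unprimed symbols for the unregulated solution and primed symbols for a regulated solution with fleet $\nu>1$. Then $m=g'(1)$, and $m'\le g'(\nu)$ by (4). Suppose $\lambda'\le u$, so that $t'<t$.

Each solution maximizes revenue at its own fleet size. Hence
$$u\bar\alpha\,[t_w(1-u)-t_w(\nu-u)]\le R'-R\le\lambda'\bar\alpha'\,[t_w(1-\lambda')-t_w(\nu-\lambda')].$$
Convexity of $t_w$ gives $\bar\alpha'\ge\bar\alpha$.

The affine bound also gives $p'\ge p+\bar\alpha(t-t')$. By (10),
$$\bar\alpha't'(k'-1)=2p'-V\ge\bar\alpha t(k+1)-2\bar\alpha t'>\bar\alpha t'(k'-1),$$
where the last step uses $t>t'$ and $k>k'$. Since $\bar\alpha'\ge\bar\alpha$, this forces $k'>1$. Thus (10) gives $2p'-V\le g'(\nu)(3-2\nu/u)$.

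Finally, (4) gives $p'-p\ge\nu^a(\nu-1)/u$. Combining these bounds with (10) for the unregulated solution yields
$$(3u-2)(1-\nu^{-a})\ge2(\nu-1)\,\frac{2+a}{1+a}.$$
Since $0<1-\nu^{-a}<a(\nu-1)$, it follows that $3u-2>2\eta(1+2\eta)/(1+\eta)$. This contradicts the hypothesis. ∎

### F: Verification of the Example in Section 5.2

Choose the second group's value of time so that, at 5,089 vehicles and 187 rides per minute, an idle vehicle earns its marginal labor cost of \$45.20 per hour. This gives \$3.287 per minute. Choose its reservation cost so that it is indifferent at the \$17 fare, which gives \$33.444. The first group strictly prefers to ride at that point.

If anyone in the second group rides, then $p\le33.444-3.287t$ and $\lambda\le187$. Otherwise $p\le42.40-5t$ and $\lambda\le162$. In each case, maximize profit using the bound on the fare. We claim that $\lambda$ is then at its upper bound.

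Without regulation, set $\lambda$ at its upper bound and optimize the number of idle vehicles. In both cases occupancy exceeds $1/2$, and the fare exceeds the marginal labor cost per trip, about \$12.3. So Lemma 2 applies at that point, and the fare equals a tangent to $U$ plus a positive constant. The point is therefore globally optimal for its case.

Under the floor, bound the wage bill below by $wN$. Maximizing over idle vehicles leaves a linear function of $\lambda$ minus a positive multiple of $\lambda^{2/3}$. This is convex, so its positive maximum is at the upper bound. Both resulting fleets are below the 6,273 willing drivers, so the bound on the wage bill is attained.

The optimal values, rounded, are as follows.

| Regulation | Groups served | Fleet | Fare | Profit per hour |
|---|---|---|---|---|
| None | Both | 5,089 | \$17.00 | **\$75.7K** |
| None | First only | 5,093 | \$19.58 | \$75.1K |
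| \$27.86 floor | Both | 5,866 | \$19.45 | \$54.8K |
| \$27.86 floor | First only | 6,028 | \$22.98 | **\$55.5K** |

The two bold outcomes are feasible and hence optimal. Under the floor, the first group pays its full reservation cost and the second group does not ride, so no passenger gains. ∎
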